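# Gaps in the Noise Schedule Bring Back the Condition Number: A Sharp Log-Concave Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers avoid polynomial dependence on the condition number $\kappa$ by using scores at many noise levels. We determine what each level is worth for strongly log-concave targets. Suppose that the available levels include $0$ and leave a largest multiplicative gap $\Gamma$ in $[1/\kappa,1]$. Then, up to logarithmic factors, $\sqrt\Gamma$ score queries are necessary and sufficient to reach an inverse-polylogarithmic Kullback–Leibler error per coordinate. With $L$ levels, even chosen adaptively, the optimal cost is $\kappa^{1/(2L)}$. The lower bounds apply to every algorithm and to scores that are accurate at every point up to inverse-polynomial error. They remain true when the algorithm holds polynomially many exact samples. In particular, whitening, learned preconditioners and warm starts cannot replace the missing noise levels.

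## 1 Introduction

Perbost, Bach and Marion (2026) ask what the noising process contributes to a score-based sampler. On Gaussian targets, they show that two Langevin schemes lose a factor of order $\sqrt\kappa$ against the diffusion sampler, and they attribute the gain to the use of scores at many noise levels.

Gaussian targets cannot show that these levels are necessary. A Gaussian is determined by its mean and covariance, and both can be estimated from the training data. After whitening, its condition number is close to one. Two questions therefore remain. Does the advantage of diffusion survive against a sampler that makes the best possible use of the data? If so, how many noise levels are needed to obtain it?

We answer both questions for strongly log-concave targets. Such a target can hide stiff constraints at any scale. Above that scale, noise averages them out. Below it, each score query reveals only a bounded number of them.

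**Contributions.** Our main result, Theorem 1, shows that a sampler that skips the noise levels in an interval $(a,b)$ needs about $\sqrt{b/a}$ queries. Theorem 2 gives a matching algorithm for every set of levels containing $0$. Section 3 derives the trade-off between the number of levels and the number of queries. Table 1 summarizes the results.

**Table 1.** Minimax number of score queries for an inverse-polylogarithmic KL error per coordinate, when $d\ge\sqrt\kappa$ and training data are free (Corollary 4).

| Available scores | Query complexity |
|---|---|
| Unnoised score only | $\tilde\Theta(\sqrt\kappa)$ |
| Best choice of $L$ levels | $\tilde\Theta(\kappa^{1/(2L)})$ |
| Any set containing $0$, with largest gap $\Gamma$ | $\tilde\Theta(\sqrt\Gamma)$ |

**Related work.** When all levels are available, Wainwright (2026) reduces strongly log-concave sampling to $O(\log\kappa)$ well-conditioned problems, building on Huang et al. (2024). Further upper bounds are given by Liu (2026) for Gaussians, and by Koike (2026) and Becker et al. (2026) for log-concave targets. These upper bounds leave open whether fewer levels would do.

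For the unnoised score, Chewi et al. (2023) prove a lower bound $\tilde\Omega(\min\{\sqrt\kappa\log d,d\})$. Their instances are Gaussian, so they need no query once the covariance is known. Zhou and Suzuki (2026) prove non-Gaussian lower bounds in the dimension at $\kappa=2$, and in $\kappa$ for the larger log-Sobolev class. Hird and Livingstone (2023) show that linear preconditioning can fail to reduce $\kappa$, which is not a query lower bound. For noised scores, Xun and Price (2026) and Wang and Zhang (2026) obtain lower bounds of order $\sqrt d$ for general targets with $L^2$-accurate scores. We know of no earlier lower bound, polynomial in $\kappa$, for log-concave sampling with either noised scores or a known covariance.

Accelerated samplers need $\tilde O(\sqrt\kappa\,d^{1/4})$ gradients from a warm start (Chen et al., 2026; Yuan et al., 2026). To match our lower bound we need a cold start and no polynomial factor in $d$. We obtain both at per-coordinate accuracy.

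## 2 Sampling: the largest gap sets the cost

### 2.1 Problem setup

Let $d\ge2$ and $\kappa\ge3$. The class $\mathcal P_d(\kappa)$ consists of the laws $\mathbb P\propto e^{-V}$ on $\mathbb R^d$ with $V$ $1$-strongly convex and $\nabla V$ $\kappa$-Lipschitz. For $t\ge0$, let $s_t$ be the score of $\mathbb Q_t=\mathbb P*\mathcal N(0,tI)$. The letters $c,C$ denote positive universal constants.

**Samplers.** A sampler is any randomized algorithm, with unlimited computation, that has two sources of information.

- It receives a training set $\mathcal D$ of $m\ge1$ independent samples from $\mathbb P$.
- It makes adaptive queries $(t,y)$. Each returns a vector within Euclidean distance $\eta\in(0,1)$ of $s_t(y)$.

Our upper bound allows arbitrary errors of size $\eta$. Our lower bounds hold for the oracle that returns the exact score plus independent uniform noise on $[-\eta/\sqrt d,\eta/\sqrt d]^d$. The lower bounds depend on $m$ and $\eta$ only through
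$$\ell:=\log(\kappa dm/\eta).$$

**Error.** We write $\hat{\mathbb P}$ for the law of the output *given* $\mathcal D$, so that returning a training point is not a solution. We aim for $\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\le\varepsilon d$, that is, $\varepsilon$ nats per coordinate. This criterion is affine invariant, so it sees every scale of the target. By Talagrand's inequality it implies $W_2(\hat{\mathbb P},\mathbb P)\le\sqrt{2\varepsilon d}$.

**Gaps.** The largest gap of a set of levels $\mathcal T\subset[0,\infty)$ is
$$\Gamma(\mathcal T):=\sup\{b/a:\ 1/\kappa\le a\le b\le1,\ (a,b)\cap\mathcal T=\emptyset\}.$$
Langevin methods use $\mathcal T=\{0\}$, for which $\Gamma=\kappa$. Diffusion models use all levels, for which $\Gamma=1$.

### 2.2 Missing levels: the condition-number dependence returns

**Theorem 1 (Cost of a gap).** *Let $1/\kappa\le a<b\le1$, and let $N\ge0$ be an integer with*
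$$N+1\le\frac c\ell\min\big\{d,\sqrt{b/a}\big\}.$$
*Consider a sampler that makes at most $e^\ell$ queries, none at a level in $(a,b)$, and at most $N$ at levels $t\le a$. There is a target $\mathbb P\in\mathcal P_d(\kappa)$ with covariance at most $bI$ such that, with probability at least $1/2$ over $\mathcal D$,*
$$\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\ge\frac{cd}\ell,\qquad W_2(\hat{\mathbb P},\mathbb P)\ge\frac{c\sqrt{bd}}\ell,\qquad \mathrm{TV}(\hat{\mathbb P},\mathbb P)\ge\frac12.$$

Polynomially many queries above the gap are thus free. The Wasserstein bound is within a factor $O(\ell)$ of the error made by returning the mean.

Take $a=1/\kappa$, $b=1$ and $d\ge\sqrt\kappa$. Every method based on the unnoised score then needs $\tilde\Omega(\sqrt\kappa)$ queries, whatever it has learned from $\mathcal D$. With all levels, Theorem 2 below reaches a smaller KL and Wasserstein error in polylogarithmically many queries. The separation of Perbost et al. (2026) therefore holds against all algorithms on the log-concave class.

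The proof, in Appendix B, uses a quadratic potential cut by a Poisson cloud of affine *walls*. A point chosen without knowledge of the walls violates many of them, so a sampler must discover that many. A query below the gap discovers $O(1)$ walls on average. A query above the gap averages over so many walls that its answer is predictable. The main difficulty is to prove this last fact at every query point, conditionally on everything found so far.

The construction draws on the random polytopes of Nazarov (2003) and on the shielding of distant queries by Bubeck et al. (2019). Training data are handled by a planting argument in the style of Achlioptas and Coja-Oghlan (2008). Test sets and second moments of partition functions also appear in Zhou and Suzuki (2026), for a different family.

### 2.3 Available levels: crossing each gap at the optimal rate

**Theorem 2 (Matching sampler).** *Let $0\in\mathcal T$ and $\varepsilon\in(0,1]$, and assume $\min\{m,1/\eta\}\ge(\kappa d/\varepsilon)^C$. There is a sampler that makes at most*
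$$C\sqrt{\Gamma(\mathcal T)}\;\varepsilon^{-3}\log^7(\kappa d/\varepsilon)$$
*queries, all at levels in $\mathcal T$, with the following guarantee. For every $\mathbb P\in\mathcal P_d(\kappa)$, it achieves $\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\le\varepsilon d$ with probability at least $0.9$ over $\mathcal D$.*

The sampler descends through the levels by sampling posteriors, as in Wainwright (2026). The two ends of a gap play different roles. The lower level gives the gradient of the posterior potential. The upper level gives the posterior mean and covariance, and so whitens the posterior.

After whitening, proximal Langevin steps of size $\tilde\Theta(\varepsilon^2)$ are accurate enough, and Nesterov's method computes each in $\tilde O(\sqrt\Gamma)$ queries. The analysis, in Appendix C, combines the variational approach of Bernton (2018) and Durmus et al. (2019) with a comparison theorem of Bizeul and Klartag (2025).

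## 3 Noise schedules: the value of each additional level

The levels $\{0\}\cup\{\kappa^{-1+i/L}:1\le i<L\}$ have largest gap $\kappa^{1/L}$. One might hope to do better by choosing the levels after seeing the data, or during the run. This gains at most logarithmic factors.

**Theorem 3 (Adaptive levels).** *Consider a sampler that, in every run, makes at most $N$ queries at no more than $L$ distinct levels, which it may choose adaptively. If*
$$N+1\le\frac c{\ell^4}\min\big\{d,\kappa^{1/(2L)}\big\},$$
*then for some $\mathbb P\in\mathcal P_d(\kappa)$ we have $\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\ge cd/\ell^2$ with probability at least $1/2$ over $\mathcal D$.*

Let $N^\star(\mathcal T)$ be the least number of queries at levels in $\mathcal T$ that achieves the guarantee of Theorem 2. Define $N^\star_L$ in the same way for samplers that use at most $L$ levels.

**Corollary 4 (Query complexity).** *Assume $d\ge\sqrt\kappa$, $\varepsilon\le c/\ell^2$ and $\min\{m,1/\eta\}\ge(\kappa d/\varepsilon)^C$. For every $\mathcal T\ni0$ and every $L\ge1$,*
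$$\frac{c\sqrt{\Gamma(\mathcal T)}}{\ell}\le N^\star(\mathcal T)+1\le\frac{C\ell^7}{\varepsilon^3}\sqrt{\Gamma(\mathcal T)},\qquad \frac{c\,\kappa^{1/(2L)}}{\ell^4}\le N_L^\star+1\le\frac{C\ell^7}{\varepsilon^3}\kappa^{1/(2L)}.$$

For example, let $d$, $m$ and $1/\eta$ be suitable fixed powers of $\kappa$, and let $\varepsilon=\log^{-3}\kappa$. Up to powers of $\log\kappa$, one level costs $\kappa^{1/2}$ queries, two cost $\kappa^{1/4}$, and three cost $\kappa^{1/6}$. The cost is polylogarithmic in $\kappa$ if and only if $L=\Omega(\log\kappa/\log\log\kappa)$.

## 4 Conclusion

For strongly log-concave targets, noising replaces the condition number by the largest gap in the noise schedule. Geometric schedules are therefore optimal up to logarithmic factors, and no fixed number of levels removes the polynomial dependence on $\kappa$.

Two limitations remain. The lower bounds lose powers of $\log(1/\eta)$, so they do not cover scores given with infinite precision. The upper bound is polynomial in $1/\varepsilon$, so it does not match the lower bound in total variation. We also treat the scores as given: the hard targets depend on $m$, and we do not study the cost of learning their scores.

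## Appendix A. Preliminaries

Throughout, $Z$ is a standard Gaussian vector independent of everything else. In $\mathbb R^k$,
$$\Pr\big(\big||Z|/\sqrt k-1\big|\ge x\big)\le2e^{-kx^2/2}.\tag{1}$$
The standard normal density $\varphi$ and tail $\bar\Phi$ satisfy $\varphi(s)/(2s)\le\bar\Phi(s)\le\varphi(s)/s$ for $s\ge1$.

Suppose that $\pi$ has an $\alpha$-strongly convex and $\beta$-smooth potential, where $\beta=\infty$ is allowed. Its centered one-dimensional marginals are sub-Gaussian with variance proxy $1/\alpha$, and $I/\beta\preceq\mathrm{Cov}(\pi)\preceq I/\alpha$. The potential of $\pi*\mathcal N(0,tI)$ is $(1/\alpha+t)^{-1}$-strongly convex and $(1/\beta+t)^{-1}$-smooth (see Wainwright, 2026, Lemma 2). By Tweedie's formula, its score at $y$ is $(\mathbb E[X\mid X+\sqrt tZ=y]-y)/t$, where $X\sim\pi$.

The next three known results are used only in Appendix C. We write $\mathsf h$ for differential entropy.

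**Lemma A.1** (Integrated evolution variational inequality for the heat flow; Ambrosio et al., 2008, Chapter 11). *If $A,B$ have finite second moments and $\mathsf h(B)$ is finite, then for $s>0$,*
$$W_2^2(A+\sqrt sZ,B)\le W_2^2(A,B)+s\big(\mathsf h(A+\sqrt sZ)-\mathsf h(B)\big).$$

**Lemma A.2** (Bizeul and Klartag, 2025, Corollary 1.6). *Let $X$ be isotropic and log-concave in $\mathbb R^d$, $d\ge2$. Every nonnegative, convex, positively homogeneous function $\|\cdot\|$ satisfies $\mathbb E\|Z\|\le C\log d\cdot\mathbb E\|X\|$.*

**Lemma A.3** (From Schmidt et al., 2011, Proposition 4). *Let $F$ be $1$-strongly convex and $r$-smooth on a Euclidean space, with $r\ge2$ and minimizer $x_*$. If Nesterov's method is run with gradient errors of norm at most $\delta$, its iterates satisfy*
$$\|x_i-x_*\|\le C\sqrt r\big(e^{-i/(2\sqrt r)}\|x_0-x_*\|+\delta\big).$$

## Appendix B. Proof of Theorem 1 (cost of a gap)

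### B.1 Overview

Set $\theta^2=C_1\ell$, where $C_1$ is a sufficiently large constant. We call a quantity *negligible* if it is at most $e^{C\ell-c\theta^2}$, with $c,C$ independent of $C_1$. Negligible quantities remain so when raised to a fixed positive power or multiplied by $e^{C\ell}$. At the end, $C_1$ is chosen so that those we meet are at most $e^{-\ell}$.

The hard target is a product of independent blocks of the following kind.

**Proposition B.1 (One block).** *Let $1/\kappa\le a<b\le1$, and let $k\le d$ be an integer with $C_2\theta^2\le k\le\sqrt{b/a}/20$, where $C_2$ is a large constant. Put $n=k/\theta^2$ and $D=c_1\sqrt{bk}/\theta^2$, where $c_1>0$ is a suitable constant. There is a random target $\pi\in\mathcal P_k(\kappa)$ with covariance at most $bI$, and a random set $T\subset\mathbb R^k$ generated together with $\pi$ and the training set, such that:*

1. *We always have $\pi(\mathrm{dist}(\cdot,T)>D)\le e^{-n}$.*
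2. *Let each coordinate of each answer carry independent uniform noise on $[-\eta/\sqrt d,\eta/\sqrt d]$. For every sampler making at most $e^\ell$ queries and every $N\ge0$, the following event has probability at most $C(N+1)/n$: no query has level in $(a,b)$, at most $N$ have level $\le a$, and the output is at distance less than $2D$ from $T$.*

**Outline.** Section B.2 constructs the block. Sections B.3 and B.4 predict the scores below and above the gap from partial knowledge of the walls. Section B.5 uses these predictions to simulate the sampler. Section B.6 takes products.

### B.2 Random walls

For $g,x\in\mathbb R^k$ and a finite set $S\subset\mathbb R^k$, define
$$e_g(x)=\langle g,x\rangle-\frac{|x|^2+k}4=|g|^2-|g-x/2|^2-\frac k4,\qquad\psi_S(x)=\max\Big\{0,\max_{g\in S}e_g(x)\Big\}.$$
The second expression shows that $(e_g)_+$ is $|g|$-Lipschitz. We also have
$$e_g(x+\xi)=e_g(x)+\langle g-x/2,\xi\rangle-|\xi|^2/4.\tag{2}$$
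Let $\nu_S^{z,u}\propto e^{-\psi_S}\mathcal N(z,uI)$. The function $\psi_S(x)+|x|^2/4$ is convex, so $\nu_S^{z,u}$ is $\frac12$-strongly log-concave for $u\le1$.

The walls form a Poisson process $\Pi$ on $\mathbb R^k$ with intensity
$$\Lambda=M\cdot\mathcal N\Big(0,\frac k{4\theta^2}I\Big),\qquad M=\frac n{\bar\Phi(\theta)}\le e^{3\theta^2/4}.$$
Put $\nu=\nu_\Pi^{0,1}$, and let $\mathcal Z_\Pi=\mathbb E_Ze^{-\psi_\Pi(Z)}$ be its normalizing constant. The block target is
$$\pi=\text{law of }\sqrt{b/3}\,X+\kappa^{-1/2}Z,\qquad X\sim\nu.$$
Since $2b/3+1/\kappa\le b$, Appendix A shows that $\pi\in\mathcal P_k(\kappa)$ and $\mathrm{Cov}(\pi)\preceq bI$.

By Tweedie's formula, the score of $\pi$ at level $t$ and point $y$ is
$$\frac{\sqrt{b/3}\;\mathrm{mean}(\nu_\Pi^{z,u})-y}{t+1/\kappa},\quad\text{where}\quad t'=\frac{3(t+1/\kappa)}b,\quad u=\frac{t'}{1+t'},\quad z=\frac{\sqrt{3/b}\,y}{1+t'}.\tag{3}$$
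If $t\le a$, then $u\le6a/b\le(8k)^{-2}$. If $t\ge b$, then $u\in[\frac12,1]$.

**Regular configurations.** Let $G=2k/\theta$. Call a finite set $S$ *regular* if $|S|\le e^{\theta^2}$ and
$$\Big|\sum_{g\in A}g\Big|\le G\sqrt{|A|}\quad\text{for all }A\subset S\text{ with }|A|\le n.\tag{4}$$
Subsets of regular sets are regular. By (1), the expected number of subsets of $\Pi$ that violate (4) is at most $2e^{-9k/2}\sum_{j\le n}M^j/j!\le Ce^{-7k/2}$. Markov's inequality controls $|\Pi|$. Hence $\Pi$ is regular except with negligible probability.

**Half-spaces.** Write $H(x,v)=\{g:e_g(x)>v\}$ and $\rho(x)=|x|/\sqrt k$. Fix the angle $\phi=e^{-19}$.

**Lemma B.2.** *There is a constant $c_0\in(0,1)$ such that, for all $x,x'$ and $v\ge0$:*

- *(a) $\Lambda(H(x,0))\le n$.*
- *(b) $\Lambda(H(x,v-4)\setminus H(x,v))\le C$.*
- *(c) If $|\rho(x)-1|\le4/\theta$, then $\Lambda(H(x,4n))\ge c_0n$.*
- *(d) If $\rho(x')>2$ or $\angle(x,x')\ge\phi$, then $\Lambda(H(x,0)\cap H(x',0))$ is negligible.*

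*Proof.* At $x=0$ these sets are empty. Otherwise, with $\rho=\rho(x)$,
$$\Lambda(H(x,v))=M\bar\Phi(s),\qquad s=\theta\Big(\frac{\rho+1/\rho}2+\frac{2v}{k\rho}\Big).$$
For $v\ge0$ we have $s\ge\max\{\theta,\theta/(2\rho)\}$, which gives (a).

Replacing $v$ by $v-4$ lowers $s$ by $8\theta/(k\rho)\le16s/k$. The measure in (b) is thus at most $(16Ms/k)\,\varphi((1-16/k)s)$. This expression decreases in $s\ge\theta$, and at $s=\theta$ it is at most $32e^{16/n}n\theta^2/k\le C$.

In (c) we have $s\le\theta+32/\theta$, and $\bar\Phi(\theta+32/\theta)\ge c_0\bar\Phi(\theta)$.

For (d), if $\rho(x')>2$ then $\Lambda(H(x',0))\le M\bar\Phi(5\theta/4)$. If the angle is at least $\phi$, projecting $g$ on $x/|x|+x'/|x'|$ bounds the intersection by $M\bar\Phi(\theta/\cos(\phi/2))$. Both bounds are at most $Cne^{-c\theta^2}$. ∎

### B.3 Scores below the gap

**Lemma B.3.** *Let $\Pi$ be regular, $u\le(8k)^{-2}$ and $z\in\mathbb R^k$. Suppose that $\Pi\cap H(z,\psi_\Pi(z)-4)\subset S\subset\Pi$. Then the means of $\nu_\Pi^{z,u}$ and $\nu_S^{z,u}$ differ by a negligible amount.*

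*Proof.* Let $\xi\sim\mathcal N(0,uI)$, $r_g=|g-z/2|$ and $v=\psi_\Pi(z)$. Consider the event
$$E=\big\{|\xi|\le2,\ \text{and }|\langle g-z/2,\xi\rangle|\le2\theta\sqrt u\,r_g\text{ for all }g\in\Pi\big\}.$$
Then $\Pr(E^c)\le2e^{-k/2}+2e^{-\theta^2}$, which is negligible. On $E$, identity (2) gives two cases:

- If $r_g\le2G$, then $|e_g(z+\xi)-e_g(z)|\le8k\sqrt u+1\le2$.
- If $r_g>2G$, then $e_g(z+\xi)\le-\frac34r_g^2+r_g<0$.

If $v>0$, a maximizing wall $g_*$ belongs to $S$ and has $r_{g_*}\le|g_*|\le G$. Hence $\psi_S(z+\xi)\ge\max\{0,v-2\}$ on $E$, and this also holds when $v=0$. Every wall outside $S$ has $e_g(z+\xi)\le\max\{0,v-2\}$ on $E$. Therefore
$$\psi_\Pi(z+\xi)=\psi_S(z+\xi)\le v+2\quad\text{on }E.$$

Put $w_S=e^{v-\psi_S(z+\xi)}$, and define $w_\Pi$ likewise. The two means have the form $z+\mathbb E[\xi w]/\mathbb E[w]$, and both denominators are at least $e^{-2}/2$. By (2), for every $\xi$,
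$$0\le w_\Pi\le w_S\le\exp\big(|\langle p,\xi\rangle|+|\xi|^2/4\big),$$
where $p=g_*-z/2$ if $v>0$, and $p=0$ otherwise. Since $u|p|^2\le1$ and $uk\le1/64$, we have $\mathbb Ew_S^4\le C$. The weights agree on $E$, so Hölder's inequality gives
$$\mathbb E\big[(1+|\xi|)(w_S-w_\Pi)\big]\le C\Pr(E^c)^{1/2}.$$
The numerators are bounded by $C$, and the claim follows. ∎

### B.4 Scores above the gap

The first step shows that no query point, and no set of known walls, can squeeze the posterior into a narrow cone in the region where walls matter.

**Lemma B.4.** *Let $S$ be regular and $u\in[\frac12,1]$. For all $z$ and all $x\ne0$,*
$$\nu_S^{z,u}\big\{x':\rho(x')\le2,\ \angle(x,x')\le2\phi\big\}\le e^{-k}.$$

*Proof.* Let $f(x')=|x'-z|^2/(2u)+\psi_S(x')$ and assume $\rho(x')\le2$. By (2) and the Gaussian maximal inequality,
$$\mathbb Ef(x'+Z)-f(x')\le k+(G+\sqrt k)\sqrt{2\log(|S|+1)}\le7k.$$
The Gibbs variational principle gives $\log\int e^{-f}\ge-\mathbb Ef(x'+Z)+\frac k2\log(2\pi e)$. So the density of $\nu_S^{z,u}$ is at most $e^{7k}(2\pi e)^{-k/2}$ on the ball $\{\rho\le2\}$.

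This ball has volume at most $2^k(2\pi e)^{k/2}$, and the cone occupies a fraction at most $(2\phi)^{k-1}$ of it. The probability is therefore at most $e^{8k}(2\phi)^{k-1}\le e^{-k}$. ∎

**Lemma B.5.** *Fix a measurable set $R\subset\mathbb R^k$, a regular set $S\subset R$, a point $z$ and $u\in[\frac12,1]$. Let $\Pi$ be the union of $S$ and a Poisson process of intensity $\Lambda$ on $R^c$.*

- *(a) The integral $\int e^{-\psi_\Pi}\,d\mathcal N(z,uI)$, divided by its expectation, has negligible variance.*
- *(b) Except with negligible probability, the mean of $\nu_\Pi^{z,u}$ is at negligible distance from a vector determined by $(R,S,z,u)$.*

*Proof.* Put $W(x)=e^{\psi_S(x)-\psi_\Pi(x)}$ and $\bar W(x)=\mathbb EW(x)$. The variable $W(x)$ depends only on the walls in $H(x,0)\setminus R$, and equals $1$ if there are none. Lemma B.2(a) gives $e^{-n}\le\bar W\le1$. The probability measure $\bar\nu\propto\bar W\nu_S^{z,u}$ thus satisfies $\bar\nu\le e^n\nu_S^{z,u}$.

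*Covariances.* Fix $x,x'$, and let $B=H(x,0)\cap H(x',0)$. Let $W^\circ$ be $W$ computed after deleting the walls in $B\setminus R$, and let $\chi$ be the indicator that there are no such walls. The variables $W^\circ(x)$, $W^\circ(x')$ and $\chi$ depend on disjoint regions, so they are independent. Since $\chi W^\circ\le W\le W^\circ$,
$$e^{-\Lambda(B)}\le\frac{\mathbb E[W(x)W(x')]}{\bar W(x)\bar W(x')}\le e^{2\Lambda(B)}.$$
Hence $|\mathrm{Cov}(W(x),W(x'))|\le K(x,x')\bar W(x)\bar W(x')$, where $K(x,x')=e^{2\Lambda(B)}-1$.

By Lemma B.2(d), $K(x,\cdot)$ is negligible outside the set in Lemma B.4. On that set it is at most $e^{2n}$, and the set has $\bar\nu$-mass at most $e^{n-k}$. Since $3n\le k/2$, the quantity
$$\zeta:=\sup_x\int K(x,x')\,\bar\nu(dx')$$
is negligible.

*Concentration.* For a function $f$, let $I_f=\int fW\,d\nu_S^{z,u}\big/\int\bar W\,d\nu_S^{z,u}$. Then $\mathbb EI_f=\bar\nu(f)$. By the symmetry of $K$,
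$$\mathrm{Var}\,I_f\le\iint|f(x)||f(x')|K(x,x')\,\bar\nu(dx)\bar\nu(dx')\le\zeta\,\bar\nu(f^2).$$
The case $f=1$ is (a).

For (b), let $f$ be a coordinate, centered under $\nu_S^{z,u}$. Strong log-concavity gives $\bar\nu(|f|>s)\le2e^{n-s^2/4}$, so $\bar\nu(f^2)\le Cn$. Now $\nu_\Pi^{z,u}(f)=I_f/I_1$. Chebyshev's inequality and a union bound over the $k$ coordinates prove (b), with the mean of $\bar\nu$ as the prediction. ∎

### B.5 Simulation of the sampler

*Proof of Proposition B.1.* Let $X_1,\dots,X_m\sim\nu$ be the variables from which the training points are built. We divide all lengths by $\sqrt{b/3}$, and choose $c_1$ so that $D$ becomes $D_0=\sqrt{c_0k}/(8\theta^2)$.

**The test set.** Define
$$T_0=\big\{x:\ |\rho(x)-1|\le3/\theta,\ \ \psi_\Pi(x)\le3n,\ \ \angle(x,X_i)\ge2\phi\text{ for all }i\big\}.$$
Let $T=T_0$ if $\Pi$ is regular and $\mathcal Z_\Pi\ge e^{-n}/2$, and let $T=\mathbb R^k$ otherwise. Since $\mathbb E\mathcal Z_\Pi\ge e^{-n}$, Lemma B.5(a) with $R=\emptyset$ shows that the second case has negligible probability. In the first case, (1) and Lemma B.4 give
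$$\nu(T_0^c)\le2e^n\big(2e^{-9n/2}+e^{-3n}\big)+me^{-k}\le7e^{-2n}.$$
In the present units, the Gaussian noise in the definition of $\pi$ has variance at most $(8k)^{-2}$ per coordinate. Its norm is at most $1/(4\sqrt k)\le D_0$, except with probability $2e^{-k/2}$. This proves part 1.

For part 2, we modify the experiment twice. Each modification changes the joint law of the walls, the data and the run by a negligible amount in total variation.

**First modification: the training set.** Give $X_i$ the mark $v_i=\psi_\Pi(X_i)+E_i$, where the $E_i$ are independent standard exponential variables. Let $\gamma$ be the standard Gaussian density. Given $\Pi$, the pair $(X_i,v_i)$ has density
$$\gamma(x)\,e^{-v}\,\mathbf 1\{v\ge0,\ \Pi\cap H(x,v)=\emptyset\}\,/\,\mathcal Z_\Pi.$$
Suppose inductively that, given the first $i-1$ pairs, $\Pi$ is Poisson of intensity $\Lambda$ on the complement of $\bigcup_{j<i}H(X_j,v_j)$. In the conditional joint law of $(\Pi,X_i,v_i)$, replace the denominator $\mathcal Z_\Pi$ by its conditional expectation $\bar{\mathcal Z}$.

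The result is a probability law at total variation distance $\frac12\mathbb E|\mathcal Z_\Pi/\bar{\mathcal Z}-1|$ from the original. This is negligible by Lemma B.5(a) with $S=\emptyset$. Under the new law, conditioning on $(X_i,v_i)$ only conditions $\Pi$ to avoid $H(X_i,v_i)$, so the induction continues.

After $m$ steps, given the marked data, $\Pi$ is Poisson on the complement of $R_0=\bigcup_iH(X_i,v_i)$. It can be realized as a subset of the original process, so it is still regular except with negligible probability.

**Second modification: the answers.** Stop the run if it attempts a query in $(a,b)$, or an $(N+1)$-st query at a level $\le a$. Maintain an explored region $R$, initially $R_0$, and the set $S=\Pi\cap R$. Answer a query with parameters $(z,u)$ as follows.

- If $t\le a$, reveal the walls in $H(z,v)$ as $v$ decreases from $+\infty$. The value $\psi_\Pi(z)$ is known as soon as a wall is met or $v$ reaches $0$. Continue down to $v=\psi_\Pi(z)-4$, add this half-space to $R$, and update $S$. Use the mean of $\nu_S^{z,u}$ in (3).
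- If $t\ge b$, use the prediction of Lemma B.5(b) in (3).

In both cases, add the uniform oracle noise.

These answers depend only on revealed information. By the strong Markov property of the Poisson process, $\Pi\setminus R$ therefore remains Poisson on $R^c$, conditionally on the past.

Lemmas B.3 and B.5(b) thus apply at each query, as long as $\Pi$, respectively $S$, is regular. Outside an event of negligible probability, all of the at most $e^\ell$ predicted means have negligible error. By (3), an error $\delta$ in the mean changes the score by at most $\kappa\delta$. It changes the law of the noisy answer by at most $\kappa d\delta/\eta$ in total variation. So the true and modified answers can be coupled to agree throughout the run, except with negligible probability.

**Size of the explored region.** In each sweep, the unexplored intensity crossed before the first new wall is stochastically dominated by a standard exponential variable. This bounds the intensity added down to $v=\psi_\Pi(z)$. The last four units add at most $C$, by Lemma B.2(b). Hence $\mathbb E\Lambda(R\setminus R_0)\le CN$, and
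$$\Lambda(R\setminus R_0)\le c_0n/4\tag{5}$$
except with probability $CN/n$.

**The output.** Let $\hat x$ be the output. If $\mathrm{dist}(\hat x,T_0)<2D_0$, then, because $2D_0\le\sqrt k/\theta^2$,
$$|\rho(\hat x)-1|\le4/\theta\quad\text{and}\quad\angle(\hat x,X_i)\ge\phi\ \text{ for all }i.\tag{6}$$
Conditions (5) and (6) are determined by the revealed information. Assume that both hold. Parts (c) and (d) of Lemma B.2 give
$$\Lambda\big(H(\hat x,4n)\setminus R\big)\ge c_0n-1-c_0n/4\ge c_0n/2.$$
By Chebyshev's inequality, $H(\hat x,4n)$ then contains at least $j=\lceil c_0n/4\rceil$ walls, except with conditional probability $C/n$.

Let $\bar g$ be the average of $j$ of these walls. Since $e_g$ is affine in $g$, we have $e_{\bar g}(\hat x)>4n$, while $e_{\bar g}\le3n$ on $T_0$. If $\Pi$ is regular, (4) gives $|\bar g|\le G/\sqrt j$. As $(e_{\bar g})_+$ is $|\bar g|$-Lipschitz,
$$\mathrm{dist}(\hat x,T_0)\ge\frac{n\sqrt j}G=\frac{\sqrt j}{2\theta}\ge2D_0.$$
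The negligible terms add up to at most $e^{-\ell}\le1/n$. Summing the exceptional probabilities proves part 2. ∎

### B.6 Products of blocks

We allow several gaps at once, for use in Appendix D.

**Lemma B.6.** *For $1\le j\le J$, let $(a_j,b_j,k_j)$ satisfy the assumptions of Proposition B.1. Let $N_j\ge0$ satisfy*
$$C_3J(N_j+1)\theta^2\le k_j\le d/J,$$
*where $C_3$ is a large constant. Consider a sampler making at most $e^\ell$ queries. Let $\mathcal G_j$ be the event that no query has level in $(a_j,b_j)$ and at most $N_j$ have level $\le a_j$. Suppose that some $\mathcal G_j$ occurs in every run.*

*Then there is $\mathbb P\in\mathcal P_d(\kappa)$ for which $\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\ge d/(4J\theta^2)$ with probability at least $1/2$. If $J=1$, then $\mathrm{Cov}(\mathbb P)\preceq b_1I$, and on the same event $W_2\ge c\sqrt{b_1d}/\theta^2$ and $\mathrm{TV}\ge1/2$.*

*Proof.* Take $B_j=\lfloor d/(Jk_j)\rfloor$ independent blocks of type $j$, and fill the remaining coordinates with $\mathcal N(0,b_1)$. Scores, training points and oracle noise all split over the blocks. The sampler thus induces a sampler for each block, with the other blocks as internal randomness.

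Call a block of the output *far* if it is at distance at least $2D$ from its test set, and *near* otherwise. Condition on all walls and on the variables generating $\mathcal D$. The output then has law $\hat{\mathbb P}$. Let $p_j$ be the conditional probability of being far, averaged over the blocks of type $j$. Let $q_j$ be the same average for the event "$\mathcal G_j$ occurs and the block is near".

Since some $\mathcal G_j$ always occurs, $\sum_jp_j\ge1-\sum_jq_j$. Proposition B.1 gives $\mathbb E\sum_jq_j\le1/10$. Fix walls for which this bound holds conditionally. By Markov's inequality, $\sum_jp_j\ge4/5$ with probability at least $1/2$ over the data.

Write $n_j=k_j/\theta^2\ge10J$. Under the target, a block of type $j$ is far with probability at most $e^{-n_j}$. If it is far with probability $p$ under $\hat{\mathbb P}$, data processing bounds its marginal KL divergence below by $(pn_j-\log2)_+$. KL divergence from a product measure is superadditive, and $B_jn_j\ge d/(2J\theta^2)$. Therefore
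$$\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\ge\sum_jB_j(p_jn_j-\log2)_+\ge\frac d{2J\theta^2}\sum_j\Big(p_j-\frac1{10J}\Big)\ge\frac d{4J\theta^2}.$$
If $J=1$, the same sets give $\mathrm{TV}\ge p_1-e^{-n_1}\ge1/2$ and $W_2^2\ge B_1D^2(p_1-e^{-n_1})\ge cb_1d/\theta^4$. ∎

*Proof of Theorem 1.* Apply Lemma B.6 with $J=1$ and $k=\lceil C_3(N+1)\theta^2\rceil$, where $C_3\ge C_2$. The assumption on $N$ ensures that $k\le\min\{d,\sqrt{b/a}/20\}$. ∎

## Appendix C. Proof of Theorem 2 (matching sampler)

### C.1 Overview

Section C.2 analyzes exact proximal steps for an isotropic target. Section C.3 implements them from inexact gradients and covariance–vector products. Section C.4 obtains these from the scores.

For $\pi\propto e^{-U}$, write $\mathcal F(X)=\mathbb EU(X)-\mathsf h(X)$, so that $\mathrm{KL}(X\|\pi)=\mathcal F(X)-\mathcal F(\pi)$.

### C.2 Isotropic targets

In this section $\pi\propto e^{-U}$ is isotropic, $U$ is convex and $r$-smooth with $r\ge2$, and $\min U=0$.

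**Lemma C.1.** *For $\delta=c/\log(rd)$, we have $\mathbb EU(\delta Z)\le4d$.*

*Proof.* Let $X\sim\pi$, and let $x_*$ minimize $U$. Convexity and integration by parts give
$$U(0)\le\mathbb EU(X)\le\mathbb E\langle\nabla U(X),X-x_*\rangle=d.$$
Let $\|\cdot\|_K$ be the gauge of $K=\{U\le2d\}$. For $x\notin K$, convexity on the segment $[0,x]$ gives $2d\le U(x)/\|x\|_K+d$. Hence $\|x\|_K\le1+U(x)/d$ for all $x$, and $\mathbb E\|X\|_K\le2$. Lemma A.2 yields $\mathbb E\|Z\|_K\le C\log d$.

For $p$ in the polar body of $K$, we have $2\ge\mathbb E\langle p,X\rangle_+\ge c|p|$, by moment comparison for centered log-concave variables. So the gauge is $C$-Lipschitz, and Gaussian concentration gives $\Pr(\delta Z\notin K)\le r^{-2}$.

Smoothness implies $U(x)\le2U(0)+r|x|^2$. By Cauchy–Schwarz,
$$\mathbb EU(\delta Z)\le2d+r\,(\mathbb E|Z|^4)^{1/2}\,r^{-1}\le4d.\qquad∎$$

**Lemma C.2.** *Let $\lambda\in(0,\frac12]$. Define $\tau$ by $\sqrt{2\tau}=\lambda\delta/(1-\lambda)$, and put $J=\lceil1/(2\tau\lambda)\rceil$. Starting from $Y_0=0$, set*
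$$X_j=\arg\min_x\big\{\tau U(x)+\tfrac12|x-Y_{j-1}|^2\big\},\qquad Y_j=X_j+\sqrt{2\tau}Z_j,$$
*with independent standard Gaussians $Z_j$. If $I$ is uniform on $\{1,\dots,J\}$ and independent, then $\mathrm{KL}((1-\lambda)Y_I\|\pi)\le7\lambda d$.*

*Proof.* For every $x$, optimality of $X_j$ gives
$$|X_j-x|^2\le|Y_{j-1}-x|^2-2\tau\big(U(X_j)-U(x)\big).$$
Integrate over an optimal coupling of $Y_{j-1}$ and $\pi$, then apply Lemma A.1 with $s=2\tau$:
$$W_2^2(Y_j,\pi)\le W_2^2(Y_{j-1},\pi)-2\tau\big(\mathbb EU(X_j)-\mathsf h(Y_j)-\mathcal F(\pi)\big).$$
Since $W_2^2(Y_0,\pi)=d$, summing gives
$$\frac1J\sum_{j=1}^J\big(\mathbb EU(X_j)-\mathsf h(Y_j)\big)\le\mathcal F(\pi)+\lambda d.$$
Now $(1-\lambda)Y_j=(1-\lambda)X_j+\lambda\delta Z_j$. By convexity and Lemma C.1, its expected potential is at most $\mathbb EU(X_j)+4\lambda d$. Its entropy is $\mathsf h(Y_j)+d\log(1-\lambda)\ge\mathsf h(Y_j)-2\lambda d$. Convexity of KL concludes the proof. ∎

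### C.3 Implementation with inexact access

**Proposition C.3.** *Let $\pi\propto e^{-U}$ have mean $\mu$ and covariance $\Sigma$. Assume that $U$ is $\alpha$-strongly convex and $\beta$-smooth, with $1\le2\alpha\le\beta\le2\kappa$. Put $r=\beta/\alpha$ and $P=\kappa d/\varepsilon$. Suppose that $\mu$ and $\nabla U(x)$ are available with error $\eta'$, and $\Sigma v$ with error $\eta'|v|$, where $\eta'\le P^{-C}$. Then $C\sqrt r\,\varepsilon^{-3}\log^3P$ evaluations produce a sample with KL divergence at most $\varepsilon d$ from $\pi$.*

*Proof.* The potential $w\mapsto U(\mu+\Sigma^{1/2}w)$ is $r$-smooth and defines an isotropic law. Apply Lemma C.2 to it with $\lambda=\varepsilon/14$, so that $J\le C\varepsilon^{-3}\log^2P$.

Write $\|v\|^2=v^\top\Sigma^{-1}v$. This norm is equivalent to the Euclidean norm up to a factor $P^C$. In the original coordinates, the iteration starts from $Y_0=\mu$ and reads
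$$Y_j=\mathrm{prox}(Y_{j-1})+\sqrt{2\tau}\,\Sigma^{1/2}Z_j,\qquad\mathrm{prox}(y)=\arg\min_x\big\{\tau U(x)+\tfrac12\|x-y\|^2\big\}.$$
Its output $X=\mu+(1-\lambda)(Y_I-\mu)$ satisfies $\mathrm{KL}(X\|\pi)\le\varepsilon d/2$.

Fix a tolerance $\omega=P^{-C'}$, with $C'$ large compared with the exponents denoted $C$ below. Take $\eta'$ smaller than $\omega$ by a further large power of $P$.

*Proximal steps.* In the norm $\|\cdot\|$, the proximal objective is $1$-strongly convex and $2r$-smooth. Its gradient is $x-y+\tau\Sigma\nabla U(x)$, which we can evaluate with error $\eta'P^C(1+\|x-\mu\|)$. Run Nesterov's method from $y$. By Lemma A.3 and induction on the iteration, all evaluation points stay within $P^C(1+\|y-\mu\|)$ of $\mu$. The same lemma then gives error at most $\omega(1+\|y-\mu\|)$ after $O(\sqrt r\log P)$ iterations.

*Square roots.* The spectrum of $\Sigma$ lies in $[1/\beta,1/\alpha]$. On this interval, the Chebyshev expansion of the square root has bounded coefficients and reaches accuracy $\omega P^{-C}$ at degree $q=O(\sqrt r\log P)$. Evaluate it by the three-term recurrence. Each error propagates through Chebyshev polynomials of the second kind, which are bounded by $q+1$ on the spectrum. We thus obtain $\Sigma^{1/2}Z_j$ with error at most $\omega|Z_j|$.

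*Accumulated error.* Couple the computed iterates $\hat Y_j$ with the exact ones through the same $Z_j$ and $I$. The exact proximal map is nonexpansive for $\|\cdot\|$ and fixes the mode of $\pi$. Hence $\mathbb E\|Y_j-\mu\|^2\le P^C$ for $j\le J$. The errors $\mathsf e_j=(\mathbb E\|\hat Y_j-Y_j\|^2)^{1/2}$ then satisfy
$$\mathsf e_0\le\omega,\qquad\mathsf e_j\le\mathsf e_{j-1}+\omega P^C(1+\mathsf e_{j-1}).$$
So the computed output $\hat X$ satisfies $(\mathbb E|\hat X-X|^2)^{1/2}\le\omega P^C$.

*Final smoothing.* Return $\hat X+\sqrt sZ$ with $s=\varepsilon/(2\beta)$. Lemma A.1 gives
$$\mathsf h(\hat X+\sqrt sZ)\ge\mathsf h(X)-\mathbb E|\hat X-X|^2/s.$$
Smoothness and the bound $\mathbb E|\nabla U(X)|^2\le P^C$ give
$$\mathbb EU(\hat X+\sqrt sZ)\le\mathbb EU(X)+\varepsilon d/4+\omega P^C.$$
The KL divergence is therefore at most $3\varepsilon d/4+\omega P^C\le\varepsilon d$. ∎

### C.4 Descent through the levels

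*Proof of Theorem 2.* Write $\Gamma=\Gamma(\mathcal T)$. Set $t_0=0$ and $a_i=\max\{t_i,1/\kappa\}$. While $4\Gamma a_i\le1$, choose $t_{i+1}\in\mathcal T\cap(2a_i,4\Gamma a_i)$, which is nonempty by definition of $\Gamma$. The procedure stops at some $K\le\log_2\kappa$.

*Top level.* The law $\mathbb Q_{t_K}$ satisfies the assumptions of Proposition C.3 with $\alpha=1/2$ and $\beta=1/a_K$, so $r\le8\Gamma$. The gradient of its potential is $-s_{t_K}$. Its mean is that of $\mathbb P$, and its covariance is $\mathrm{Cov}(\mathbb P)+t_KI$. By Chebyshev's inequality, with probability at least $0.9$, the empirical mean and covariance of $\mathcal D$ have error at most $Cd/\sqrt m$. We work on this event.

*Transitions.* Let $\Delta=t_{i+1}-t_i\in[a_i,1]$. Let $\pi_y$ be the law of $X\sim\mathbb Q_{t_i}$ given $X+\sqrt\Delta Z=y$. Its potential has gradient $-s_{t_i}(x)+(x-y)/\Delta$. We may take $\alpha=1/\Delta$ and $\beta=1/\Delta+1/a_i$, so $r\le5\Gamma$.

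The mean of $\pi_y$ is $\mu(y)=y+\Delta s_{t_{i+1}}(y)$. For a unit vector $v$, differentiation under the integral gives
$$\partial_v\mu=\Delta^{-1}\mathrm{Cov}(\pi_y)v,\qquad\partial_v^2\mu=\Delta^{-2}\,\mathbb E_{\pi_y}\big[(X-\mu)\langle X-\mu,v\rangle^2\big].$$
By sub-Gaussianity, $|\partial_v^2\mu|\le C\Delta^{-1/2}$ for every $y$. A finite difference of step $\sqrt\eta$ therefore gives $\mathrm{Cov}(\pi_y)v$ with error $C\sqrt\eta$, from two queries at level $t_{i+1}$. So Proposition C.3 applies to $\pi_y$, uniformly in $y$.

*Conclusion.* Sample from $\mathbb Q_{t_K}$, then apply the $K$ transitions, each stage at accuracy $\varepsilon/(K+1)$. The exact chain ends at $\mathbb P$. The chain rule and data processing give $\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\le\varepsilon d$. The number of queries is at most $C(K+1)^4\sqrt\Gamma\,\varepsilon^{-3}\log^3(\kappa d/\varepsilon)$. ∎

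## Appendix D. Proof of Theorem 3 and Corollary 4 (number of levels)

*Proof of Theorem 3.* We place hard blocks at every dyadic scale. Let $k_0=\lceil C\ell^2\rceil$ with $C$ large, and put
$$k=k_0(N+1),\qquad r=400k^2,\qquad b_0=400k_0^2/\kappa.$$
Use the following block types in Lemma B.6:

- one type with gap $(1/\kappa,b_0)$, dimension $k_0$ and query budget $0$;
- for each integer $i\ge0$ with $2^{-i}/r\ge1/\kappa$, one type with gap $(2^{-i}/r,2^{-i})$, dimension $k$ and query budget $N$.

There are $J\le4\ell$ types. The assumption on $N$ ensures that $b_0\le1$, that $Jk\le d$, and that
$$b_0^{-1/L}\ge\frac{\kappa^{1/L}}{400k_0^2}\ge2r.$$
The other size conditions of Lemma B.6 hold by the choice of $k_0$.

Consider any run. If it uses no level below $b_0$, then the event $\mathcal G_j$ of the first type occurs. Otherwise it uses at most $L-1$ levels in $[b_0,1]$. These leave an empty interval $(a,b)\subset[b_0,1]$ with $b/a\ge b_0^{-1/L}\ge2r$. Choose $i$ with $2^{-i}\in(b/2,b]$. Then $(2^{-i}/r,2^{-i})\subset(a,b)$, so the event of that type occurs.

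Lemma B.6 now gives $\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\ge d/(4J\theta^2)\ge cd/\ell^2$ with probability at least $1/2$. ∎

*Proof of Corollary 4.* The upper bounds follow from Theorem 2, applied to $\mathcal T$ and to the levels $\{0\}\cup\{\kappa^{-1+i/L}:1\le i<L\}$. The lower bounds follow from Theorem 1, applied to an empty interval of ratio at least $\Gamma(\mathcal T)/2$, and from Theorem 3. The first is trivial when $\Gamma(\mathcal T)\le2$. In both theorems, $d\ge\sqrt\kappa$ removes the dimension from the minimum. ∎
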